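# Optimal Zonotopic Abstraction of Wide Quantized Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The round-clamp transformer of Debbas, Goubault, and Putot is the narrowest affine strip around one quantized neuron. We determine how much is gained by abstracting $n$ neurons jointly, measuring width by the total length of the generators. Fix an input box of dimension $d\ge4$. For every layer whose pre-activations each span at most $R\ge1$ quantization steps, we construct a sound transformer with $O(n)$ noise symbols and width $O\big(Rn^{1-3/(2d)}+n\min(1,Rn^{-1/d})^{1/2}\big)$. The neuron-wise width can be of order $Rn$. For Gaussian random networks of fixed depth $L$, with activations quantized to $\Theta(R)$ levels, we prove that the narrowest zonotope around the last hidden layer has width
$$\Theta\Big(Rn^{1-3/(2d)}+n\min(1,Rn^{-1/d})^{2^{-L}}\Big)$$
with high probability, however many generators are allowed. Finally, for a random layer that rounds without clamping, with $d\log 2R\gg\log n$ and $d\log 2dR\ll n$, the best possible gain tends to exactly $\sqrt2$. It is attained by a slightly enlarged permutohedron.

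## Introduction

Zonotopes are a standard tool for bounding rounding errors in programs (Goubault and Putot 2011) and outputs of neural networks (Singh et al. 2018). Debbas, Goubault, and Putot (2026) recently used them to bound quantization error. Their transformer gives each neuron one fresh noise symbol, and they prove that its coefficient is as small as possible.

That theorem concerns one neuron at a time. The neurons of a layer share their input, so their abstraction errors are related, and a joint transformer could use generators that act on many neurons at once. This leaves two questions: how much can such a transformer gain, and how much imprecision belongs to the zonotope domain itself?

Existing multi-neuron relaxations add polyhedral constraints (Singh et al. 2019), and even the best layer-wise convex relaxation is incomplete (Mao, Zhang, and Vechev 2024). These results do not identify the best zonotope. The closest quantitative work comes from other fields. Muthukrishnan and Nikolov (2012) showed that private half-space counting has optimal error $n^{1/2-1/(2d)}$, an analogue of our one-layer, one-threshold case. The exponent $3/(2d)$ appears in the approximation of zonoids (Bourgain, Lindenstrauss, and Milman 1989; Matoušek 1996; Siegel 2023) and in Kolmogorov widths of shallow ReLU networks (Siegel and Xu 2024). We borrow the multiscale nets of this literature. Di Lillo et al. (2025) showed that infinitely wide networks with step activations become rougher at every layer, and a finite-width form of this effect produces our exponent $2^{-L}$.

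**Contributions.** To our knowledge, these are the first matching bounds for the best zonotopic abstraction of a quantized layer. We give (1) a joint round-clamp transformer for every layer on a box of fixed dimension $d\ge4$, (2) the optimal order of width for Gaussian random networks of such input dimension and any fixed depth, which is polynomially below the neuron-wise width, and (3) the sharp gain $\sqrt2$ for random rounding-only layers, in the range stated in Theorem 3. The proofs are in Appendices A–D.

## Background

### Quantized Networks

**Round-clamp.** For an integer ceiling $C\ge1$, let $\kappa(u)=\min(\max(u,0),C)$ and $f(u)=\kappa(\lfloor u\rceil)$, with ties rounded to even. Both act coordinatewise on vectors. The map $\kappa$ is 1-Lipschitz and $|f-\kappa|\le\frac12$. We normalize the input box to $X=[-1,1]^d$.

**Random networks.** Let $R\ge1$ be the number of quantization steps per unit of activation, and let $R\le C\le4R$. The experiments of Debbas et al. have $R=2^{F_h}$ and $C=4R-1$, where $F_h$ counts fractional bits. In integer units, the network is
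$$h^0(x)=Rx,\qquad a^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=f(a^\ell)\in\mathbb R^n\quad(1\le\ell\le L).$$
All parameters are independent centered Gaussians. The variance is $1$ in $W^1$, $1/n$ in later weight matrices, and $R^2$ in the biases. Only the activations are quantized. The *idealized* network has the same parameters, with ReLU in place of $f$.

**Notation.** We write $|v|$ for the Euclidean norm. We set $\|v\|=|v|/\sqrt n$ for hidden vectors and $\|v\|=|v|$ for input vectors, so that $\langle w,v\rangle\sim N(0,\|v\|^2)$ for a weight row $w$ of any layer. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ and the constants $c,K>0$ depend only on $d$ and $L$, except in Theorem 3, where $d$ may grow.

### Abstract Interpretation

**Strips.** A *strip* for $F:X\to\mathbb R^n$ is a triple $(\Lambda,\mu,G)$ such that
$$F(x)\in\Lambda x+\mu+G[-1,1]^m\qquad\text{for all }x\in X.$$
The number $m$ of generators is unrestricted. A zonotope containing $F(X)$ is a strip with $\Lambda=0$.

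**Width.** The *width* of a strip is $\mathrm{wd}(G)=\sum_i|g_i|$, summed over the columns of $G$. Its infimum over all strips is $\mathrm{wd}^*(F)$. For one neuron, the width is the coefficient $\widehat e$ that Debbas et al. minimize, so the fresh generators of their layer transformer have width $\sum_j\widehat e_j$.

Width determines the average output interval. For $z\sim N(0,I_n)$, the image of $G[-1,1]^m$ under $\langle z,\cdot\rangle$ has expected length
$$2\sum_i\mathbb E|\langle z,g_i\rangle|=\sqrt{8/\pi}\;\mathrm{wd}(G).\tag{1}$$

## Joint Abstract Transformers for Quantized Layers

Our bounds are expressed through
$$\omega_L(t)=Rt^{3/2}+\min(1,Rt)^{2^{-L}}.$$
This is the root-mean-square error of an affine model of layer $L$ on an input cell of size $t$. The first term comes from clamping: a fraction $t$ of the neurons have a kink in the cell, and each deviates by about $Rt$. The second comes from rounding: a perturbation of size $s<1$ changes a fraction $s$ of the neurons by one step, so each layer turns $s$ into $\sqrt s$.

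Our transformer partitions $X$ at scales $1,\frac12,\frac14,\dots$ until there are about $n$ cells. It collects the corrections between successive affine models into one ellipsoid per scale, and encloses each ellipsoid in a zonotope. The output is a single zonotope, so later layers need no case splitting.

**Theorem 1 (Joint transformer).** *Fix $d\ge4$. Let $R\ge1$, let $C$ be any ceiling, and let $a:X\to\mathbb R^n$ be affine, with each coordinate ranging over an interval of length at most $R$. Then $f\circ a$ has a strip with $O(n)$ generators and width $\lesssim n\,\omega_1(n^{-1/d})$.*

*A strip with the same bound and $O(n^2)$ generators can be computed deterministically in $\mathrm{poly}(n,R)$ arithmetic operations and square roots. With ReLU in place of $f$, the bound is $\lesssim Rn^{1-3/(2d)}$.*

The next theorem extends the construction through depth and shows that no zonotope does better.

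**Theorem 2 (Optimal width).** *Fix $d\ge4$ and $L\ge1$. For $n\ge n_0(d,L)$ and every $R\ge1$, the random network satisfies the following with probability at least $1-\exp(-cn^{1-1/d})$.*

1. *$\mathrm{wd}^*(h^L)\asymp n\,\omega_L(n^{-1/d})$. The upper bound is attained by a zonotope with $O(n)$ generators.*
2. *If each neuron of layer $L$ is given its own strip, valid on an interval containing its pre-activations, then $\sum_j\widehat e_j\gtrsim nR$.*

Writing $D=n^{1/d}$, we obtain three regimes.

| Resolution | Optimal width | Gain over neuron-wise, at least of order |
|---|---|---|
| $1\le R\le D$ | $n\,(R/D)^{2^{-L}}$ | $R\,(D/R)^{2^{-L}}$ |
| $D\le R\le D^{3/2}$ | $n$ | $R$ |
| $R\ge D^{3/2}$ | $nR/D^{3/2}$ | $D^{3/2}$ |

The proof also shows that Theorem 1 is optimal up to a constant factor once $R$ exceeds a constant. For $L>1$, the optimal construction refers back to the input box, so it uses more than the previous layer's zonotope. The lower bound applies however the zonotope is obtained.

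In the middle regime, rounding costs a constant per neuron. We can identify the constant when no neuron is clamped. This is Case 3b of Debbas et al., where $\widehat e=\frac12$.

**Theorem 3 (Sharp constant for rounding).** *Let $d=d(n)\ge1$ and $R=R(n)\ge1$ satisfy*
$$\frac{d\log 2R}{\log n}\to\infty,\qquad\frac{d\log 2dR}{n}\to0.$$
*Let $a_j(x)=R\langle w_j,x\rangle+b_j$, with $w_j\sim N(0,I_d)$ and $b_j$ uniform on $[0,1]$, all independent. Then*
$$\frac1n\,\mathrm{wd}^*(\lfloor a\rceil)\longrightarrow\frac1{2\sqrt2}\qquad\text{in probability.}$$

Here the neuron-wise width is $(\frac12-o(1))n$, since almost every neuron crosses a threshold. The gain is therefore $\sqrt2$. The optimal shape is the permutohedron, which has one noise symbol for each pair of neurons.

## Limits of Quantization Error Zonotopes

**Setup.** Append the output $\langle z,\cdot\rangle/(R\sqrt n)$, with $z\sim N(0,I_n)$, to the quantized and idealized networks. A *separate analysis* encloses their last hidden layers in zonotopes $\widehat Z$ and $Z$, chosen without knowledge of $z$. It then reports the output interval of $\widehat Z-Z$, with independent noise symbols. The plain zonotope method of Debbas et al. has this form.

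**Corollary 1.** *Under the assumptions of Theorem 2, and with the same probability bound, the smallest expected interval length of a separate analysis is*
$$\asymp\; n^{\frac12-\frac3{2d}}+\frac{\sqrt n}{R}\min(1,Rn^{-1/d})^{2^{-L}}.$$
*The neuron-wise plain zonotope analysis gives $\gtrsim\sqrt n$.*

*Proof.* Widths add under $\widehat Z-Z$. Appendix B encloses the idealized layer in a zonotope of width $\lesssim Rn^{1-3/(2d)}$. Apply (1) and Theorem 2. ∎

Thus fractional bits beyond $\frac3{2d}\log_2n$ improve the best such bound by at most a constant factor.

**Remark.** The map $h^L$ takes $O((nC)^d)$ values, each of norm at most $C\sqrt n$. The exact output range of the quantized network therefore has expected length $O(\sqrt{\log nR})$. For polynomially bounded $R$, every zonotope around $h^L(X)$ overestimates this range by a power of $n$.

## Conclusion

For wide random networks of fixed depth and fixed input dimension $d\ge4$, the optimal single-neuron transformer can be improved by a power of $n$ within the zonotope domain. We determined that power and showed that no choice of generators improves it.

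These results are asymptotic. We have not optimized the constants, and we claim no gain at the size of the ACAS Xu benchmarks. The lower bounds concern plain zonotopes and do not cover constrained ones. Corollary 1 also leaves out differential analyses (Teuber et al. 2025), although Theorem 3 applies to the rounding error itself.

## References

Alon, N.; Babai, L.; and Itai, A. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.

Berger, B. 1997. The fourth moment method. *SIAM J. Comput.* 26.

Bourgain, J.; Lindenstrauss, J.; and Milman, V. 1989. Approximation of zonoids by zonotopes. *Acta Math.* 162.

Davidson, K.; and Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

Debbas, R.; Goubault, E.; and Putot, S. 2026. Zonotopic analysis of quantization error in neural networks. arXiv:2611.24648.

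Di Lillo, S.; Marinucci, D.; Salvi, M.; and Vigogna, S. 2025. Fractal and regular geometry of deep neural networks. arXiv:2504.06250.

Goubault, E.; and Putot, S. 2011. Static analysis of finite precision computations. In *VMCAI*.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

Ismagilov, R. 1968. On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.* 2.

Kashin, B. 1977. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.

Mao, Y.; Zhang, Y.; and Vechev, M. 2024. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Matoušek, J. 1996. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177.

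Muthukrishnan, S.; and Nikolov, A. 2012. Optimal private halfspace counting via discrepancy. In *STOC*.

Siegel, J. 2023. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Siegel, J.; and Xu, J. 2024. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.

Singh, G.; Ganvir, R.; Püschel, M.; and Vechev, M. 2019. Beyond the single neuron convex barrier for neural network certification. In *NeurIPS*.

Singh, G.; Gehr, T.; Mirman, M.; Püschel, M.; and Vechev, M. 2018. Fast and effective robustness certification. In *NeurIPS*.

Teuber, S.; Kern, P.; Janzen, M.; and Beckert, B. 2025. Revisiting differential verification: equivalence verification with confidence. In *TACAS*.

## A. Joint Round-Clamp: Complete Formulation

### Definitions

Let $k=\lceil(\log_2n)/d\rceil$, so that $2^{-k}\asymp n^{-1/d}$. Call $\omega:(0,1]\to(0,\infty)$ *admissible* if it is nondecreasing and $\omega(t)/t^{3/2}$ is nonincreasing. Both $\omega_L$ and $Rt^{3/2}$ are admissible.

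**Lemma 1 (Enclosing an ellipsoid).** *For $B\in\mathbb R^{n\times m}$, the set $\{Bv:|v|\le1\}$ lies in a centered zonotope of width $\lesssim\|B\|_F$ with $2m$ generators. It also lies in an explicit one of width at most $\sqrt3\|B\|_F$ with $O(m^2)$ generators.*

*Proof.* The ellipsoid has support function $y\mapsto|B^\top y|$, so it suffices to dominate this function.

By Kashin (1977), some orthogonal matrix $Q$ satisfies $|v|_1+|Qv|_1\ge c\sqrt m\,|v|$ for all $v$. Take the columns of $B$ and $BQ^\top$, divided by $c\sqrt m$. Their support function is at least $|B^\top y|$, and their total length is at most $2\|B\|_F/c$.

For the explicit version, take a 4-wise independent family $\mathcal S$ of $O(m^2)$ sign vectors (Alon, Babai, and Itai 1986). For uniform $s\in\mathcal S$, we have $\mathbb E\langle s,v\rangle^2=|v|^2$ and $\mathbb E\langle s,v\rangle^4\le3|v|^4$. Hölder's inequality gives $\mathbb E|\langle s,v\rangle|\ge|v|/\sqrt3$, as in Berger (1997). The generators $\sqrt3Bs/|\mathcal S|$ therefore suffice, and their total length is $\sqrt3\,\mathbb E|Bs|\le\sqrt3\|B\|_F$. ∎

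**Lemma 2 (Multiscale enclosure).** *Let $d\ge4$ and let $\omega$ be admissible. Let $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_k$ be nested partitions with $|\mathcal P_i|\lesssim2^{id}$. Suppose each $\Delta\in\mathcal P_i$ has an affine map $T_\Delta$ with $\|F-T_\Delta\|\lesssim\omega(2^{-i})$ on $\Delta$. Then $F$ has a strip with affine part $T_X$ and width $\lesssim n\,\omega(n^{-1/d})$. It has $O(n)$ generators, or $O(n^2)$ explicit ones.*

*Proof.* Let $\Delta_0\supseteq\dots\supseteq\Delta_k$ be the cells containing $x$. Then
$$F(x)=T_X(x)+\sum_{i=1}^k(T_{\Delta_i}-T_{\Delta_{i-1}})(x)+(F-T_{\Delta_k})(x).$$
For $\Delta\in\mathcal P_i$ with parent $\Delta'$, the map $T_\Delta-T_{\Delta'}$ takes values in a subspace of dimension at most $d+1$. On $\Delta$, its Euclidean norm is at most $r_i=K\sqrt n\,\omega(2^{-i})$.

Form $B_i$ by concatenating orthonormal bases of these subspaces over all $\Delta\in\mathcal P_i$ and multiplying by $r_i$. Only one cell of $\mathcal P_i$ contains $x$, so the $i$-th summand lies in $\{B_iv:|v|\le1\}$. By admissibility,
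$$\|B_i\|_F\lesssim2^{id/2}\sqrt n\,\omega(2^{-i})\lesssim2^{-(k-i)(d-3)/2}\,n\,\omega(2^{-k}).$$
The last term lies in the ellipsoid of $K\sqrt n\,\omega(2^{-k})I_n$, whose Frobenius norm is $Kn\,\omega(2^{-k})$.

Apply Lemma 1 to each matrix and add the zonotopes. The widths form a geometric series because $d>3$, and the matrices have $O(n)$ columns in total. ∎

### Proof of Theorem 1

We use the following case of Haussler's (1995) packing lemma. Given a probability distribution on finitely many open or closed half-spaces of $\mathbb R^d$, let $\rho(x,y)$ be the probability that the half-space contains exactly one of $x,y$. Then, for $0<t\le1$, a set with pairwise distances $\rho\ge t$ has $O(t^{-d})$ points. The relevant VC dimension is at most $d$, since $d+1$ half-spaces cannot realize all membership patterns.

**Step 1: Build the partitions.** Let $F=f\circ a$. Take the equal mixture of the uniform distributions on three lists, omitting the last if it is empty:

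- $\{x_i\ge m/n\}$, for $i\le d$ and integers $|m|\le n$;
- $\{a_j\ge0\}$ and $\{a_j\ge C\}$, for $j\le n$;
- $\{F_j\ge m\}$, for $j\le n$ and integers $\min_XF_j<m\le\max_XF_j$.

The last list consists of half-spaces because $f$ is monotone, and it has at most $(R+1)n$ entries.

Let $N_0=\{0\}$. For $1\le i\le k$, let $N_i\subset X$ be a maximal $2^{-i}$-separated set, so $|N_i|\lesssim2^{id}$. Link each $x$ to a nearest point of $N_k$, and each point of $N_i$ to a nearest point of $N_{i-1}$. Grouping inputs by their ancestor in $N_i$ gives nested partitions $\mathcal P_i$.

Suppose $x$ has ancestor $p\in N_i$, and put $t=2^{-i}$. Then $\rho(x,p)\lesssim t$, and the three lists give respectively:

- $|x-p|_\infty\lesssim t+1/n\lesssim t$, and hence $|a_j(x)-a_j(p)|\lesssim Rt$ for all $j$;
- for all but $O(tn)$ neurons, $a_j(x)$ and $a_j(p)$ lie in the same affine piece of $\kappa$;
- $\sum_j|F_j(x)-F_j(p)|\lesssim Rtn$.

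**Step 2: Choose the affine models.** If $Rt\ge1$, let $T_j(x)$ be the affine piece of $\kappa$ active at $a_j(p)$, evaluated at $a_j(x)$. It equals $\kappa(a_j(x))$ except on $O(tn)$ neurons, where the error is $O(Rt)$. Hence $\|F(x)-T(x)\|\lesssim1+Rt^{3/2}$.

If $Rt<1$, let $T=F(p)$. Each $|F_j(x)-F_j(p)|$ is $O(1)$, so the third estimate gives $\|F(x)-T\|^2\lesssim Rt$.

In both cases the error is $\lesssim\omega_1(t)$, and Lemma 2 applies. For ReLU, use the first choice at every scale. The additive term $1$ then disappears.

**Step 3: Compute the strip.** The distance $\rho$ depends only on the faces of an arrangement of $O(Rn)$ hyperplanes. There are $O((Rn)^d)$ faces, and for fixed $d$ they can be enumerated in polynomial time. Build the nets greedily from one representative per face. The matrices $B_i$ need only the affine models and the a priori radii $r_i$. ∎

## B. Enclosing Random Deep Networks

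We prove the upper bound in Theorem 2. An $n\times m$ standard Gaussian matrix with $m\le n$ has operator norm at most $3\sqrt n$, except with probability $e^{-n/2}$ (Davidson and Szarek 2001). We may thus use $\|W^\ell v\|\le3\|v\|$ for all $\ell$ and $v$.

**Lemma 3 (Rare crossings).** *Let $(S_j,E_j)$, $j\le n$, be independent pairs of a nonnegative variable and an event. Suppose $\mathbb Ee^{cS_j^2}\le2$ and $\Pr(E_j\mid S_j)\lesssim sS_j$. Then $\sum_jS_j^2\mathbf 1_{E_j}\lesssim sn$, except with probability $e^{-sn}$.*

*Proof.* We have $\mathbb E\exp(\frac c2S_j^2\mathbf 1_{E_j})\le1+Ks\,\mathbb E[S_je^{cS_j^2/2}]\le e^{K's}$. Multiply over $j$ and apply Markov's inequality. ∎

Let $\mathcal P_i$ be the dyadic partition of $X$ into cubes of radius $t=2^{-i}$. Fix a cube with center $p$. We construct an affine model of $h^L$ on this cube with error $\lesssim\omega_L(t)$. At each layer we condition on the earlier layers.

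**Case 1: $Rt\ge1$.** Set $T^0=h^0$. Given $T^{\ell-1}$, let $\tilde a=W^\ell T^{\ell-1}+b^\ell$. Let $T^\ell_j(x)$ be the affine piece of $\kappa$ active at $\tilde a_j(p)$, evaluated at $\tilde a_j(x)$. The slopes are $0$ or $1$, so each partial derivative satisfies $\|\partial_rT^\ell\|\le3^\ell R$.

For the row $w_j$ of $W^\ell$, put $S_j=R^{-1}\sum_{r\le d}|\langle w_j,\partial_rT^{\ell-1}\rangle|$. This is a sum of $d$ absolute values of Gaussians of bounded variance. On the cube, $|\tilde a_j(x)-\tilde a_j(p)|\le RtS_j$.

Let $E_j$ be the event that $\tilde a_j(p)$ is within $RtS_j$ of $\{0,C\}$. The bias has density at most $1/R$, so $\Pr(E_j\mid w_j)\lesssim tS_j$. Moreover, $|\kappa(\tilde a_j)-T^\ell_j|\le RtS_j\mathbf 1_{E_j}$ on the cube. Lemma 3 gives $\|\kappa(\tilde a)-T^\ell\|\lesssim Rt^{3/2}$. Therefore
$$\|h^\ell-T^\ell\|\le\tfrac12+3\|h^{\ell-1}-T^{\ell-1}\|+KRt^{3/2},$$
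and induction gives $\|h^L-T^L\|\lesssim\omega_L(t)$.

**Case 2: $Rt<1$.** Put $s_\ell=(Rt)^{2^{-\ell}}$. We show that $\|h^\ell(x)-h^\ell(p)\|\lesssim s_\ell$ on the cube, so a constant model suffices.

For $\ell=1$, set $S_j=1+|w_j|_1$, which treats all $x$ in the cube at once. For $\ell\ge2$, fix a value $v$ of $h^{\ell-1}(x)-h^{\ell-1}(p)$ and set $S_j=1+|\langle w_j,v\rangle|/s_{\ell-1}$. By induction, $S_j$ meets the moment condition of Lemma 3. In both cases,
$$|a^\ell_j(x)-a^\ell_j(p)|\le s_{\ell-1}(S_j-1),\qquad|h^\ell_j(x)-h^\ell_j(p)|\le S_j\mathbf 1_{E_j},$$
where $E_j$ is the event that $a^\ell_j(p)$ is within $s_{\ell-1}S_j$ of a half-integer.

Since $R\ge1$, the bias modulo $1$ has bounded density. Hence $\Pr(E_j\mid w_j)\lesssim s_{\ell-1}S_j$. Lemma 3 gives $\|h^\ell(x)-h^\ell(p)\|^2\lesssim s_{\ell-1}=s_\ell^2$.

Only polynomially many values $v$ occur. Indeed, later layers are functions of $h^1$, which takes $O((nC)^d)$ values, and in this case $C\le4/t\lesssim n^{1/d}$.

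**Combining the cases.** We used Lemma 3 polynomially many times, always with $s\ge t\gtrsim n^{-1/d}$. The total failure probability is at most $\exp(-cn^{1-1/d})$. Lemma 2 now gives the strip.

Its linear part has $d$ columns of length $\lesssim R\sqrt n\le Rn^{1-3/(2d)}$. Appending them as generators gives a zonotope of the same order of width.

For the idealized network, apply Case 1 at every scale with ReLU in place of $\kappa$. The term $\frac12$ is absent, so the width is $\lesssim Rn^{1-3/(2d)}$. ∎

## C. Optimality Among All Zonotopes

We prove the lower bounds in Theorem 2.

### Definitions

Let $\delta=1/\lceil Mn^{1/d}\rceil$, where the constant $M$ is chosen in Step 4. The implied constants in (2)–(7) do not depend on $M$. Let $Y=\delta\mathbb Z^d\cap X$ and $N=|Y|\ge\delta^{-d}\ge M^dn$. Functions on $Y$ carry the inner product $\langle u,v\rangle_Y=\mathbb E_{x\in Y}u(x)v(x)$, and distances to subspaces refer to its norm $\|\cdot\|_Y$.

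**Lemma 4 (Width from successive distances).** *Let $\mathcal V_j$ be spanned by the affine functions and the coordinates $F_1,\dots,F_j$, restricted to $Y$. Then*
$$\mathrm{wd}^*(F)\ge\sum_{j=1}^n\mathrm{dist}(F_j,\mathcal V_{j-1}).$$

*Proof.* Let $\psi_j$ be the normalized component of $F_j$ orthogonal to $\mathcal V_{j-1}$, or zero if that component vanishes. The nonzero $\psi_j$ are orthonormal and orthogonal to all affine functions. For any strip,
$$\sum_j\mathrm{dist}(F_j,\mathcal V_{j-1})=\mathbb E_x\langle\psi(x),F(x)-\Lambda x-\mu\rangle\le\sum_i\mathbb E_x|\langle\psi(x),g_i\rangle|\le\sum_i|g_i|.$$
The last step uses Cauchy–Schwarz and orthonormality. ∎

It remains to show that a new random neuron is far from any fixed subspace of dimension at most $2n$.

**Step 1: Separate the grid points.** Let $\sigma_\ell(x,y)=\|h^\ell(x)-h^\ell(y)\|$. We claim that, for all $x,y\in Y$ and $\ell<L$,
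$$\sigma_\ell(x,y)\gtrsim\max\big(R|x-y|,\,(R|x-y|)^{2^{-\ell}}\big).\tag{2}$$
This holds for $\ell=0$. For the induction, fix $x\ne y$ and write $\sigma=\sigma_{\ell-1}(x,y)$. Then $\delta\lesssim\sigma\lesssim R$, so $\sigma'=\min(\sigma,R)\asymp\sigma$.

Since $\|h^{\ell-1}\|\lesssim R$, with probability $\gtrsim1$ a weight row maps the two points to numbers of size $O(R)$ that differ by at least $\sigma$. Given such a row, the smaller pre-activation $u$ has density $\gtrsim1/R$ on $[-R,R]$.

- If $\sigma'\le4$, the outputs differ whenever $u$ lies less than $\min(1,\sigma')$ below one of $\frac12,\frac32,\dots,\lfloor R\rfloor-\frac12$.
- If $\sigma'>4$ and $u\in[0,R/2]$, the outputs differ by at least $\sigma'/2-1\ge\sigma'/4$.

Thus each neuron independently has output difference $\gtrsim\max(1,\sigma)$ with probability $\gtrsim\min(1,\sigma)$. Chernoff's bound gives $\sigma_\ell^2\gtrsim\max(\sigma,\sigma^2)$, except with probability $e^{-cn\delta}$. A union bound over pairs proves (2).

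Fix the first $L-1$ layers so that (2) holds, and from now on write $\sigma=\sigma_{L-1}$. A neuron of the last layer is
$$H_b(x)=f(\xi(x)+b),\qquad\xi(x)=\langle w,h^{L-1}(x)\rangle.$$

**Step 2: Isolate one scale of the activation.** Let $\alpha=2^{1-L}$ and $q=\lceil2+d/(2\alpha)\rceil$. Put $\tau_0=\max(R\delta,(R\delta)^\alpha)$ and
$$\tau=\begin{cases}\tau_0/(2q),&\tau_0<1,\\ \lfloor\tau_0\rfloor+\frac12,&\tau_0\ge1,\end{cases}\qquad\nu=\frac{\tau^3}R+\min(1,\tau).$$
Then $\tau\asymp\tau_0$ and $\nu\asymp\omega_L(\delta)^2$. For large $n$ we also have $q\tau\le C/2$. By (2), distinct grid points satisfy
$$\sigma(x,y)\gtrsim\tau\,(|x-y|/\delta)^\alpha.\tag{3}$$

Consider the $q$-th difference
$$\varphi(u)=\sum_{m=0}^q(-1)^{q-m}\binom qm f(u+m\tau).$$
It is supported in $[-4R,4R]$, and $|\varphi|\lesssim1+\tau$. Since $f$ is a sum of $C$ unit steps, its Fourier transform satisfies
$$|\widehat\varphi(\lambda)|^2=A(\lambda)\,|2\sin\pi\tau\lambda|^{2q},\qquad A(\lambda)=\frac1{(2\pi\lambda)^2}\,\frac{\sin^2\pi C\lambda}{\sin^2\pi\lambda}.$$
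We claim that
$$\int A(\lambda)\min(1,\tau|\lambda|)^4\,d\lambda\lesssim R\nu,\qquad\int\varphi^2\asymp R\nu.\tag{4}$$

On $|\lambda|\le\frac12$ we have $A\lesssim\lambda^{-4}$, which contributes $\lesssim\tau^3$ to the first integral. The ratio of squared sines integrates to $C$ over each period. The remaining periods therefore contribute
$$\lesssim C\sum_{m\ge1}m^{-2}\min(1,\tau m)^4\lesssim R\min(1,\tau).$$
This proves the first estimate. Plancherel's identity then gives the upper bound in the second.

For the lower bound, suppose first that $\tau_0<1$. For each $m=1,\dots,C$, we have $\varphi=1$ on $(m-\frac12-q\tau,\;m-\frac12-(q-1)\tau)$. Hence $\int\varphi^2\ge C\tau\gtrsim R\nu$.

Otherwise $\tau\ge\frac32$ is a half-integer. For almost every $u\in[0,C/2]$, the rounding errors at $u,u+\tau,\dots,u+q\tau$ alternate between two values that differ by $\frac12$. The difference operator annihilates affine functions, so $|\varphi(u)|=2^{q-2}$ there. On $(-q\tau,-(q-1)\tau)$ we have $\varphi(u)=f(u+q\tau)$. These two intervals contribute $\gtrsim R$ and $\gtrsim\tau^3$, which proves (4).

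**Step 3: Estimate three moments.** Let $U(x)=\varphi(\xi(x)+b)\,\mathbf 1_{|b|\le K_0R}$, for a sufficiently large constant $K_0$.

*Second moment.* For each $x$, we have $|\xi(x)|\le(K_0-4)R$ with probability at least $\frac12$. As $b$ ranges over $[-K_0R,K_0R]$, where its density is $\gtrsim1/R$, the sum $\xi(x)+b$ then covers the support of $\varphi$. By (4),
$$\mathbb E\|U\|_Y^2\gtrsim\nu.\tag{5}$$

*Fourth moment.* For $x\ne y$, the variable $\xi(y)-\xi(x)$ has density at most $1/\sigma(x,y)$. Given $w$, the variable $\xi(x)+b$ has density at most $1/R$. The two pre-activations thus have joint density at most $1/(R\sigma(x,y))$. By (2) and (4),
$$\mathbb E\,U(x)^2U(y)^2\lesssim\frac{(R\nu)^2}{R\,\sigma(x,y)}\lesssim\frac{\nu^2}{|x-y|}.$$
The average of $1/|x-y|$ over distinct grid points is $O(1)$, since $d\ge2$.

The diagonal pairs contribute $\lesssim(1+\tau)^2\nu/N$ to $\mathbb E\|U\|_Y^4$. This is $\lesssim\nu^2$, because $1/N\le\delta$ and because $\tau\gtrsim R\delta$ implies $\nu\gtrsim\delta(1+\tau)^2$. Hence
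$$\mathbb E\|U\|_Y^4\lesssim\nu^2.\tag{6}$$

*Moment in one direction.* Let $\|\psi\|_Y=1$. Bound the bias density by $1/R$, apply Plancherel's identity in $b$, and average over $w$:
$$\mathbb E\langle U,\psi\rangle_Y^2\le\frac1R\int|\widehat\varphi(\lambda)|^2\;\mathbb E_{x,y}\Big[\psi(x)\psi(y)e^{-2\pi^2\lambda^2\sigma(x,y)^2}\Big]d\lambda.$$
The norm of a symmetric matrix is at most its largest absolute row sum. By (3), the inner expectation is therefore at most
$$\frac1N\sum_{v\in\mathbb Z^d}e^{-c\lambda^2\tau^2|v|^{2\alpha}}\lesssim\frac{1+(\tau|\lambda|)^{-d/\alpha}}N.$$
Since $2q-d/\alpha\ge4$, the first estimate in (4) gives
$$\mathbb E\langle U,\psi\rangle_Y^2\lesssim\nu/N.\tag{7}$$

**Step 4: Bound the distance to a subspace.** We use the classical averaging argument for Kolmogorov widths (Ismagilov 1968). Fix a subspace $\mathcal V$ of dimension at most $2n$. Sum (7) over an orthonormal basis of $\mathcal V$ and subtract from (5):
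$$\mathbb E\,\mathrm{dist}(U,\mathcal V)^2\ge c\nu-K\nu/M^d.$$
Choose $M$ so that this is at least $c\nu/2$. By (6) and the Paley–Zygmund inequality, $\mathrm{dist}(U,\mathcal V)\gtrsim\sqrt\nu$ with probability $\gtrsim1$.

On this event $|b|\le K_0R$, and $U$ is a combination of $H_b,\dots,H_{b+q\tau}$ with coefficients of total size $2^q$. So for some fixed $m\le q$, with probability $\gtrsim1$, we have both $|b|\le K_0R$ and $\mathrm{dist}(H_{b+m\tau},\mathcal V)\gtrsim\sqrt\nu$. In this range, shifting $b$ by $m\tau\le2R$ changes its density by a bounded factor. Consequently
$$\Pr\big[\mathrm{dist}(H_b,\mathcal V)\ge c\sqrt\nu\,\big]\ge c.\tag{8}$$

Reveal the neurons of layer $L$ one at a time, and apply (8) with $\mathcal V=\mathcal V_{j-1}$. The number of successes dominates a binomial variable with mean $cn$, so it is $\gtrsim n$ except with probability $e^{-c'n}$. Lemma 4 gives
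$$\mathrm{wd}^*(h^L)\gtrsim n\sqrt\nu\asymp n\,\omega_L(n^{-1/d}).$$

**Step 5: Bound the neuron-wise width.** Opposite corners $x,y$ of $X$ have $\sigma(x,y)\gtrsim R$ by (2). With probability $\gtrsim1$, a neuron satisfies $\xi(y)-\xi(x)\ge3R$, $|\xi(x)|\lesssim R$, and $\xi(x)+b\in[-2R,-R]$. Its pre-activation interval then contains $[-R,R]$, and any strip on that interval satisfies
$$4\widehat e\ge f(-R)-2f(0)+f(R)\ge R/2.$$
Chernoff's bound gives $\sum_j\widehat e_j\gtrsim nR$. This completes the proof of Theorem 2. ∎

*Remark (Tightness of Theorem 1).* For $L=1$, choose $K$ so that $\Pr(|w|_1>K)$ is less than half the constant in (8). Replace every neuron with $|w|_1>K$ by a constant. All pre-activation ranges are now at most $2KR$, and Step 4 still gives width $\gtrsim n\,\omega_1(n^{-1/d})$.

## D. Optimality of the Permutohedron

We prove Theorem 3. Since $a$ is affine, it suffices to consider strips for the error $e(x)=\lfloor a(x)\rceil-a(x)$. For each fixed $x$, its coordinates are independent and uniform on $[-\frac12,\frac12]$.

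**Step 1: Enclose the errors.** Let $\mathbf u_1,\dots,\mathbf u_n$ be the standard basis, and set
$$\Pi=\sum_{i<j}[-1,1]\,\frac{\mathbf u_i-\mathbf u_j}{2n}.$$
This zonotope has width $(n-1)/(2\sqrt2)$. Choosing signs according to an ordering of the coordinates shows that it contains every permutation of the vector $\big(\frac{2r-n-1}{2n}\big)_{r\le n}$.

Fix $\varepsilon>0$. With high probability, $\|a(x)-a(p)\|\le3R|x-p|$ for all $x,p$. Take a grid such that every $x\in X$ has a grid point $p$ with $3R|x-p|\le\varepsilon^{3/2}$. Since $d\log 2dR=o(n)$, a grid of $e^{o(n)}$ points suffices.

An empirical distribution function of $n$ independent samples deviates from the true one by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ (Massart 1990). So with high probability, at every grid point, the fraction of the $a_j(p)\bmod1$ in any arc is within $2\varepsilon$ of the arc's length.

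Moving from $p$ to $x$ shifts at most $\varepsilon n$ coordinates by more than $\varepsilon$. The same statement therefore holds at every $x$, with $5\varepsilon$ in place of $2\varepsilon$. Sorting the coordinates of $e(x)$ gives, for large $n$,
$$e(X)\subseteq\Pi+6\varepsilon[-1,1]^n.$$
Hence $\mathrm{wd}^*(e)\le n/(2\sqrt2)+6\varepsilon n$.

**Step 2: Construct a Gaussian test field.** Let $\Phi$ be the standard normal distribution function, and put $\gamma_j(x)=\Phi^{-1}(e_j(x)+\frac12)$. For each $x$, the vector $\gamma(x)$ has the law of $z\sim N(0,I_n)$. Below, $\mathbb E_x$ is the uniform average over $X$, and $\eta=(2R)^{-d}$. By assumption, $\eta$ decays faster than any power of $n$.

Let $\chi$ be a real, mean-zero, square-integrable function on $(\mathbb R/\mathbb Z)^n$. Its Fourier expansion gives
$$0\le\mathbb E\,\chi(a(x))\chi(a(y))=\sum_{m\ne0}|\widehat\chi(m)|^2e^{-2\pi^2|m|^2R^2|x-y|^2}\le e^{-2\pi^2R^2|x-y|^2}\|\chi\|_2^2.$$
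The average of the last exponential over $y\in X$ is at most $\eta$. Schur's test therefore gives
$$\mathbb E\big(\mathbb E_x\,\psi(x)\chi(a(x))\big)^2\le\eta\|\chi\|_2^2\qquad\text{whenever }\mathbb E_x\psi^2=1.\tag{9}$$

Apply (9) with $\psi=1$ to the centered entries of $\gamma^{\otimes r}$. For every fixed $r$,
$$\mathbb E\,\big\|\mathbb E_x\gamma(x)^{\otimes r}-\mathbb Ez^{\otimes r}\big\|_F^2\le\eta\,\mathbb E|z|^{2r}\to0.$$
Thus every moment of $x\mapsto\langle v,\gamma(x)\rangle$ converges in probability to the standard normal moment, uniformly over unit vectors $v$.

By the method of moments, a law whose first $r$ moments are close enough to the normal ones, for $r$ large enough, has first absolute moment arbitrarily close to $\sqrt{2/\pi}$. Therefore, in probability,
$$\sup_{|v|=1}\mathbb E_x|\langle v,\gamma(x)\rangle|\le\sqrt{2/\pi}+o(1).\tag{10}$$

**Step 3: Test an arbitrary strip.** Consider any strip for $e$ of width at most $n$. Its affine part satisfies $|\Lambda x+\mu|\le2n$ on $X$.

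Apply (9) to each $\gamma_j$ and to an orthonormal basis of the affine functions. The projection of $\gamma$ onto affine maps then has expected squared $L^2$ norm at most $n(d+1)\eta$. So $\mathbb E_x\langle\gamma(x),\Lambda x+\mu\rangle=o(1)$ in probability, uniformly over these strips. With (10), this gives
$$\mathbb E_x\langle\gamma(x),e(x)\rangle\le o(1)+\sum_i\mathbb E_x|\langle\gamma(x),g_i\rangle|\le o(1)+\big(\sqrt{2/\pi}+o(1)\big)\mathrm{wd}(G).$$

The left side is a sum of $n$ independent terms of bounded variance. Each has mean
$$\mathbb E\big[z_1(\Phi(z_1)-\tfrac12)\big]=\mathbb E\,\Phi'(z_1)=\frac1{2\sqrt\pi}.$$
By Chebyshev's inequality, the sum is $n/(2\sqrt\pi)+o(n)$ in probability. Hence $\mathrm{wd}(G)\ge n/(2\sqrt2)-o(n)$. Since $\varepsilon$ in Step 1 was arbitrary, this proves Theorem 3. ∎
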